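\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\g{{\mathbf g}}
\def\h{{\mathbf h}}
\def\bc{{\mathbf c}}
\def\w{{\boldsymbol\omega}}
\def\A{{\mathbf A}}
\def\G{{\mathbf G}}
\def\I{{\mathbf I}}
\def\bG{{\boldsymbol\Gamma}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathcal N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}

\begin{document}
\title{\bf Sharp Uncertainty Principles for\\ Sparse Random Feature Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse random feature expansions fit a function by $\ell_1$ minimization over a large dictionary of random Fourier features. Their analysis relies on an uncertainty principle, that is, a lower bound on the product of the variance $\gamma^2$ of the data and the variance $\sigma^2$ of the weights. This paper determines how large that product has to be. For $N$ Gaussian weights in dimension $d$, we show that the threshold for stable recovery of all $s$-sparse expansions is
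\[
\gamma^2\sigma^2 d\ \asymp\ N^{4/d}+N^{2/d}\,\frac{\min\{\log s,\,d\}}{\log(e+d/\log N)},
\]
with constants independent of $d$, $N$ and $s$. The constant is exactly one when $\log N=o(d)$ and the right-hand side diverges. For exponentially many features, we find the exact rate at which the smallest eigenvalue of the Gaussian kernel matrix falls from one to zero, and we show that the transition has a Gaussian profile. It occurs strictly after near orthogonality is lost, and the full dictionary is both expressive and stable only between these two transitions. For $q$-sparse weights with $n$ weights per support, the threshold is $\gamma\sigma\asymp d\,n^{2/q}$.
\end{abstract}

\section{Introduction}

A sparse expansion can be recovered from noisy samples only if different sparse coefficient vectors produce visibly different functions. For an orthonormal system this is automatic, and it remains to count the samples. Random Fourier features $\exp(i\langle\x,\w_j\rangle)$ \cite{RR07,RR08} are not orthonormal. Whether they can be told apart depends on how widely both the data and the weights are spread.

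Hashemi, Schaeffer, Shi, Topcu, Tran and Ward \cite{SRFE} introduced the \textit{sparse random feature expansion} (SRFE), which selects among $N$ such features by basis pursuit. For data drawn from $\N(\mathbf 0,\gamma^2\I_d)$ and weights drawn from $\N(\mathbf 0,\sigma^2\I_d)$, their analysis at sparsity $s$ assumes that
\begin{equation}\label{eq:old}
(2\gamma^2\sigma^2+1)^{d/2}\ \ge\ \tfrac{\sqrt{41}}{2}\,(2s-1).
\end{equation}
They call this the \textit{$\gamma$-$\sigma$ uncertainty principle} and point out its resemblance to Heisenberg's. Heisenberg's inequality is an obstruction, however, whereas \eqref{eq:old} is a hypothesis in a proof. In this work, we ask for the obstruction: \emph{how large must $\gamma\sigma$ be for sparse random feature expansions to be stably recoverable by any method?}

The closest earlier results are sufficient conditions for the features to be nearly orthogonal. Chen and Schaeffer \cite{CS} proved that the random feature matrix with $m\gtrsim N\log N$ rows is well-conditioned when $N\lesssim(4\gamma^2\sigma^2+1)^{d/4}$, and they also studied its restricted isometry constants. Chen, Schaeffer and Ward \cite{CSW} obtained good conditioning for subgaussian weights when $d\gtrsim\log N$ and $\gamma^2\sigma^2d\gtrsim\log N$. For fixed weights, \"Oz\c{c}elikkale \cite{Oz} gave recovery guarantees in terms of the associated kernel matrix. We are not aware of an earlier condition that is also necessary uniformly in the dimension.

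The Gram matrix of the features is a Gaussian kernel matrix on the random weights, so the question also belongs to random matrix theory. When $N$ is polynomial in $d$, random kernel matrices are typically a low degree part plus a multiple of the identity \cite{EK,GMMM,KRM}. The general result of this kind in \cite{MMM} assumes that the diagonal of the high degree part is nearly constant. That property breaks down for exponentially many Gaussian weights. We will see that the smallest eigenvalue is then decided by the weights closest to the origin.

\subsection{Contribution}

We determine the uncertainty principle up to universal constants for every $d$, $N$ and $s$, and with the exact constant for subexponential $N$ when the threshold diverges (Theorem~\ref{thm:main}). Above the threshold, basis pursuit succeeds with a number of samples that is nearly linear in $s$. Below it, every method fails with any number of samples. Condition \eqref{eq:old} turns out to be neither necessary nor sufficient.

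For $N=e^{Rd}$ features and fixed $\gamma\sigma$, we find three explicit critical rates $R_0<R_1<R_2$ (Theorem~\ref{thm:phases}). Below $R_0$ the features are nearly orthonormal, but their span is nearly orthogonal to every given target function. Between $R_0$ and $R_1$ they approximate an exponentially large space of targets, and the smallest eigenvalue of their Gram matrix still tends to one. Between $R_1$ and $R_2$ stability is lost, but discarding a vanishing fraction of the features restores it. Above $R_2$ no positive fraction of the features is stable. We also find the uncertainty principle for the $q$-sparse weights of \cite{SRFE} (Theorem~\ref{thm:sparse}).

Several of our tools are standard. The diagonalization of the Gaussian kernel by Mehler's formula is classical \cite[Section 4.3]{RW}, and splitting a kernel by degree is the method of \cite{GMMM,MMM}. Our two bounds on off-diagonal Gram matrices adapt the decoupling argument of \cite[Theorem 5.62]{V} (see also \cite{KRM}) and the net arguments of \cite{B,ALPT}. The passage from sparse eigenvalues to basis pursuit combines \cite{BDJR} with the transfer argument of \cite{O}. The main new construction is in the necessity proof. It writes one feature, approximately, as a short combination of the others by applying Richardson extrapolation to the Mehler semigroup.

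\section{Stability of Sparse Random Feature Expansions}

\textbf{Notation.} Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean, operator or $L^2(\mu)$ norm according to its argument. We write $\kappa_{s,1}(\bc)$ for the $\ell_1$ distance from $\bc$ to the $s$-sparse vectors. Logarithms are natural, and limits of random variables are limits in probability.

The samples $\x_1,\dots,\x_m$ are drawn independently from $\mu=\N(\mathbf 0,\gamma^2\I_d)$. Given weights $\w_1,\dots,\w_N$, let $\A\in\C^{m\times N}$ have entries $\exp(i\langle\x_k,\w_j\rangle)$, and let $f_\bc(\x)=\sum_jc_j\exp(i\langle\x,\w_j\rangle)$. The SRFE of the data $\y$ is $f_{\bc^\sharp}$, where
\begin{equation}\label{eq:BP}
\bc^\sharp\in\arg\min_\bc\ \|\bc\|_1\qquad\text{s.t.}\quad\|\A\bc-\y\|\le\eta\sqrt m .
\end{equation}
We have $\|f_\bc\|^2=\bc^*\G\bc$, where $\G=\E_\x[\A^*\A]/m$ has entries
\[
G_{jj'}=\exp\left(-\tfrac{\gamma^2}{2}\|\w_j-\w_{j'}\|^2\right).
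\]

\begin{definition}[\textbf{Stability Constant}]
The stability constant of order $s$ is
\[
\lambda_s=\min\left\{\|f_\bc\|^2:\ \|\bc\|=1,\ \bc\text{ is $s$-sparse}\right\}\in[0,1].
\]
For $s\ge N$, it is the smallest eigenvalue of $\G$.
\end{definition}

This constant decides whether recovery is possible. No upper bound on the eigenvalues of $\G$ is needed.

\begin{proposition}[\textbf{Stability and Recovery}]\label{prop:rec}
Fix the weights. There is a universal constant $C$ such that the following statements hold.
\begin{enumerate}
\item Suppose that $\lambda_{37s}\ge\frac12$ and $m\ge Cs\left(\log^2(2s)\log(eN)+\log\frac1\delta\right)$. With probability at least $1-\delta$, for all $\bc$ and $\y$ with $\|\A\bc-\y\|\le\eta\sqrt m$, every solution of \eqref{eq:BP} satisfies
\[
\max\left\{\|\bc^\sharp-\bc\|,\ \|f_{\bc^\sharp}-f_\bc\|\right\}\le\frac{2\,\kappa_{s,1}(\bc)}{\sqrt s}+12\,\eta .
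\]
\item Suppose that $\lambda_s\le\eta^4$. There is an $s$-sparse unit vector $\bc$ such that, for each $m$, we have $\|\A\bc\|\le\eta\sqrt m$ with probability at least $1-\eta^2$. On this event, $\bc$ and $-\bc$ both fit $\y=\mathbf 0$ at noise level $\eta$, so every method has coefficient error at least $1$ on one of them.
\end{enumerate}
\end{proposition}

To approximate low order functions, \cite{SRFE} also uses weights with few nonzero coordinates.

\begin{definition}[\textbf{$q$-Sparse Feature Weights} \cite{SRFE}]\label{def:q}
A complete set of $q$-sparse weights consists of $N=n\binom dq$ independent vectors, $n$ for each $q$-element set of coordinates. Each vector has law $\N(\mathbf 0,\sigma^2\I_q)$ on its set of coordinates and is zero elsewhere.
\end{definition}

\section{Theoretical Analysis}

\subsection{Uncertainty Principles}

Our first result places no restriction on the relative sizes of $d$ and $N$.

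\begin{theorem}[\textbf{Uncertainty Principle for Dense Weights}]\label{thm:main}
Let $\w_1,\dots,\w_N\sim\N(\mathbf 0,\sigma^2\I_d)$ be independent, let $2\le s\le N$, and set
\[
U=N^{4/d}+N^{2/d}\,\frac{\min\{\log s,\,d\}}{\log(e+d/\log N)} .
\]
For each $\epsilon\in(0,1)$ there are constants $c,C>0$, depending only on $\epsilon$, such that the following statements hold.
\begin{enumerate}
\item Stability: if $\gamma^2\sigma^2d\ge CU$, then $\lambda_s\ge1-\epsilon$ with probability at least $1-\epsilon$.
\item Instability: if $\gamma^2\sigma^2d\le cU$, then $\lambda_s\le\epsilon$ with probability at least $1-\epsilon$.
\item Sharp constant: along any sequence of parameters with $\log N=o(d)$ and $U\to\infty$,
\[
\lambda_s\to1\ \text{ if }\ \gamma^2\sigma^2d\ge(1+\epsilon)U,\qquad
\lambda_s\to0\ \text{ if }\ \gamma^2\sigma^2d\le(1-\epsilon)U .
\]
\end{enumerate}
\end{theorem}

Replacing $s$ by $\min\{37s,N\}$ changes $U$ by a factor of at most $7$, and by a factor $1+o(1)$ in part 3. By Proposition~\ref{prop:rec}, the same threshold therefore holds for basis pursuit and for the best possible method.

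\begin{remark}
In high dimensions, recovery is possible well beyond the range of coherence and restricted isometry. Let $\bc$ be the unit vector with $s$ equal entries in the first $s$ positions. By Jensen's inequality, $\bc^*\G\bc\ge s\exp(-\gamma^2s^{-1}\sum_{j\le s}\|\w_j\|^2)$. Thus $\G$ can be a restricted isometry of order $s\to\infty$ only if $\gamma^2\sigma^2d\ge(1-o(1))\log s$. The threshold in part 3 is smaller by the factor $\log(d/\log N)$. For another example, take $N\approx e^{\sqrt d}$ and $s$ polynomial in $d$. Then $U$ is bounded, so a large constant value of $\gamma^2\sigma^2d$ suffices. Condition \eqref{eq:old} requires order $\log d$, and the conditioning results of \cite{CS,CSW} require order $\sqrt d$.
\end{remark}

\begin{remark}
In fixed dimension $U\asymp N^{4/d}$, so no condition that is free of $N$ can be sufficient. If $d$ and $\gamma\sigma$ are fixed and $N\to\infty$, two weights nearly coincide and the coherence of $\A$ tends to one for any $m$. The coherence lemma in the arXiv version of \cite{SRFE} therefore needs a further hypothesis. Its proof applies Bernstein's inequality after averaging over the weights, but the summands are independent only conditionally on the weights. This concerns the recovery of coefficients. Instability by itself does not rule out accurate prediction.
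\end{remark}

We next keep $\gamma\sigma$ fixed and ask how many features can be used if all sparsity levels are to be stable. Define
\begin{equation}\label{eq:theta}
b=\sqrt{1+4\gamma^2\sigma^2},\qquad\theta=\frac{b-1}{b+1},\qquad R_0=\log\frac1{1-\theta},
\end{equation}
and the functions
\begin{gather*}
I(v)=\frac{v-1-\log v}{2},\qquad
H(v)=R_0+\frac{\theta(\theta+v)}{1-\theta^2}\log\frac1\theta,\\
V(v)=\left(\frac{2\theta^2}{(1-\theta^2)^2}+\frac{\theta v}{(1+\theta)^2}\right)\log^2\theta .
\end{gather*}
On $(0,1]$, the function $I$ decreases from $\infty$ to $0$, while $H$ is positive and increasing. Let $v_*\in(0,1)$ be the unique solution of $I(v)=H(v)$, and set
\[
R_1=H(v_*),\qquad R_2=H(1).
\]
Then $R_0<R_1<R_2$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the span of the $N$ features, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}[\textbf{Exact Thresholds for Exponentially Many Features}]\label{thm:phases}
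Let $\w_1,\dots,\w_N\sim\N(\mathbf 0,\sigma^2\I_d)$ be independent. Fix $\gamma\sigma$, and let $d\to\infty$ with $d^{-1}\log N\to R\in(0,\infty)$.
\begin{enumerate}
\item Orthogonality and approximation: let $f=f_d$ be deterministic with $\|f\|=1$. If $R<R_0$, then $\|\G-\I\|\to0$ and $\|\Pi f\|\to0$. If $R>R_0$, then $\|\G\|\to\infty$, and $\|f-\Pi f\|\to0$ whenever
\[
f(\x)=p(\x)\exp\left(-\frac{(b-1)\|\x\|^2}{4\gamma^2}\right)
\]
for polynomials $p$ with $\limsup d^{-1}\deg p<(R-R_0)/\log(1/\theta)$.
\item Stability: $\lambda_N\to1$ if $R<R_1$, and $\lambda_N\to0$ if $R>R_1$. If $\log N=R_1d+(\xi+o(1))\sqrt d$ with $\xi\in\R$, then
\[
\lambda_N\to\Phi\left(-\xi\,\frac{1+H'(v_*)/|I'(v_*)|}{\sqrt{V(v_*)}}\right).
\]
\item Stability after discarding features: if $R<R_2$, there is $v<1$ such that only $o(N)$ weights have $\|\w_j\|^2<v\sigma^2d$, and the smallest eigenvalue of the Gram matrix of the remaining features tends to $1$. If $R>R_2$ and $\epsilon>0$ is fixed, then the smallest eigenvalue tends to $0$ uniformly over all subfamilies of at least $\epsilon N$ features.
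\end{enumerate}
\end{theorem}

\begin{remark}
Table~\ref{tab} evaluates the thresholds. The conditioning results of \cite{CS,CSW} lie below $R_0$, where no choice of coefficients gives a relative error noticeably below one. By part 1, this limitation applies to every argument that makes $\G$ close to the identity. In the range $R_0<R<R_1$, the features approximate nontrivial targets and Proposition~\ref{prop:rec} applies for every $s$.
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\gamma\sigma$ & $(4\gamma^2\sigma^2+1)^{1/4}$ \cite{CS} & $e^{R_0}$ & $e^{R_1}$ & $e^{R_2}$\\
\midrule
$1/2$ & 1.19 & 1.21 & 1.38 & 1.74\\
$1$ & 1.50 & 1.62 & 1.99 & 2.93\\
$2$ & 2.03 & 2.56 & 3.48 & 5.55\\
$\to\infty$ & $\sim\sqrt{2\gamma\sigma}$ & $\sim\gamma\sigma$ & $\sim\sqrt e\,\gamma\sigma$ & $\sim e\,\gamma\sigma$\\
\bottomrule
\end{tabular}
\caption{\small\textbf{Critical Values of $N^{1/d}$.} The earlier sufficient condition and the three thresholds of Theorem~\ref{thm:phases}.}\label{tab}
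\end{table}

For $q$-sparse weights, the ambient dimension enters the uncertainty principle even though each feature depends on only $q$ variables.

\begin{theorem}[\textbf{Uncertainty Principle for $q$-Sparse Weights}]\label{thm:sparse}
Draw the weights as in Definition~\ref{def:q} with $n\ge2$, and let $2\le s\le N$. For each $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $q$ and $\epsilon$, such that with probability at least $1-\epsilon$,
\[
\lambda_s\ge1-\epsilon\ \text{ if }\ \gamma\sigma\ge C\,d\,n^{2/q},\qquad
\lambda_s\le\epsilon\ \text{ if }\ \gamma\sigma\le c\,d\,n^{2/q}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We reduce the theorem to four lemmata, which are proved in Appendix~\ref{app:proofs} together with the other results. In these lemmata and their proofs, we write
\[
t=\gamma^2\sigma^2,\qquad R=\frac{\log N}{d},\qquad\Lambda=\log\left(e+\frac1R\right),\qquad\ell=\min\{\log s,d\},
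\]
so that $U=N^{4/d}+N^{2/d}\ell/\Lambda$. Limits are taken along arbitrary sequences of parameters $(d,N,s,t)$ with $2\le s\le N$.

\subsubsection{Bounding the stability constant from below}

The first bound uses only the distances between the weights.

\begin{lemma}[\textbf{Stability, Separated Weights}]\label{lem:sep}
If $td/(N^{4/d}+N^{2/d}\ell)\to\infty$, then $\lambda_s\to1$.
\end{lemma}

The second bound gains the factor $\Lambda$. The features are correlated mainly through their low degree components, and removing these components can only decrease $\lambda_s$.

\begin{lemma}[\textbf{Stability, High Dimensions}]\label{lem:high}
If $R\to0$, $s\to\infty$, $td\to\infty$ and $\liminf td\,\Lambda/\log s>1$, then $\lambda_s\to1$.
\end{lemma}

If part 1 were false, there would be a sequence with $td/U\to\infty$ and $\PP(\lambda_s<1-\epsilon)>\epsilon$. If $s$ or $\Lambda$ is bounded along a subsequence, then $N^{4/d}+N^{2/d}\ell=O(U)$ there, which contradicts Lemma~\ref{lem:sep}. Otherwise $s\to\infty$ and $R\to0$. Then eventually $U\ge\max\{1,\log s/\Lambda\}$, which contradicts Lemma~\ref{lem:high}. In the setting of part 3 we have $U\sim\log s/\Lambda\to\infty$, so the first claim of part 3 also follows from Lemma~\ref{lem:high}.

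\subsubsection{Bounding the stability constant from above}

The two terms of $U$ correspond to two obstructions. The first is a close pair of weights.

\begin{lemma}[\textbf{Instability, Close Pairs}]\label{lem:pair}
Split $N$ independent standard Gaussian vectors in $\R^q$ into groups of size $n\ge2$. With probability at least $1-\epsilon$, two vectors in the same group are within distance $C_\epsilon\sqrt q\,(nN)^{-1/q}$, where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}

The second obstruction is a feature that is close to a combination of $s-1$ others, although it may be nearly orthogonal to each of them.

\begin{lemma}[\textbf{Instability, Redundant Features}]\label{lem:red}
Suppose that $\ell/\Lambda\to\infty$. Then $\lambda_s\to0$ if either
\textup{(a)} $td=o(N^{2/d}\ell/\Lambda)$, or
\textup{(b)} $R\to0$ and $\limsup td\,\Lambda/\ell<1$.
\end{lemma}

For all $j\ne j'$ we have
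\begin{equation}\label{eq:pair}
\lambda_s\le1-G_{jj'}\le\tfrac{\gamma^2}{2}\|\w_j-\w_{j'}\|^2 .
\end{equation}
If part 2 were false, there would be a sequence with $td/U\to0$ and $\PP(\lambda_s>\epsilon)>\epsilon$. If $U/N^{4/d}$ is bounded along a subsequence, this contradicts \eqref{eq:pair} and Lemma~\ref{lem:pair} with $q=d$ and $n=N$. Otherwise $U\sim N^{2/d}\ell/\Lambda$ and $\ell/\Lambda\to\infty$, which contradicts Lemma~\ref{lem:red}(a). The second claim of part 3 is Lemma~\ref{lem:red}(b). \qed

\section{Conclusion}

Stable recovery of sparse random feature expansions obeys an uncertainty principle, and we determined its order for all dimensions, dictionary sizes and sparsity levels. In high dimensions it is much weaker than near orthogonality. This gap allows an exponentially large dictionary to be stable while it approximates nontrivial functions. One constant remains open. When $\log N$ is proportional to $d$ and $s<N$, our results locate the threshold only up to a constant factor.

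\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Useful Tools and Definitions}

By rescaling, we assume from now on that $\mu=\N(\mathbf 0,\I_d)$. For dense weights, the features are $\phi_{\g_1},\dots,\phi_{\g_N}$, where the $\g_j=\w_j/\sigma$ are independent with law $\mu$ and
\[
\phi_\g(\x)=\exp\left(i\sqrt t\,\langle\x,\g\rangle\right),\qquad t=\gamma^2\sigma^2 .
\]
Let $\He_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite polynomials in $L^2(\mu)$. For a function, $\|\cdot\|_p$ is the $L^p(\mu)$ norm. We use three published results, in which $C$ is a universal constant.

\begin{lemma}[\textbf{Hypercontractivity} \cite{Nelson}]\label{lem:nelson}
For $p\ge2$, we have $\|\sum_\alpha a_\alpha\He_\alpha\|_p^2\le\sum_\alpha(p-1)^{|\alpha|}|a_\alpha|^2$.
\end{lemma}

\begin{lemma}[\textbf{Sums of Positive Matrices} {\cite[Section 5]{Tropp}}]\label{lem:tropp}
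Independent positive semidefinite random matrices $\mathbf Y_j$ of a common size at most $N$ satisfy
$\E\|\sum_j\mathbf Y_j\|\le2\|\sum_j\E\mathbf Y_j\|+C\log(2N)\,\E\max_j\|\mathbf Y_j\|$.
\end{lemma}

\begin{lemma}[\textbf{Sampling on an $\ell_1$ Ball} {\cite[Theorem 1.1]{BDJR}}]\label{lem:bdjr}
Let $\A\in\C^{m\times N}$ have i.i.d.\ rows and entries of modulus at most one. Let $r\ge1$, and let $\mathcal T$ be a set of vectors $\h$ with $\|\h\|_1\le\sqrt r$ and $\E\|\A\h\|^2=m$. If $m\ge Cr(\log^2(2r)\log(eN)+\log\frac1\delta)$, then with probability at least $1-\delta$ we have $\|\A\h\|^2\ge m/2$ for all $\h\in\mathcal T$.
\end{lemma}

\textbf{Elementary facts.} The density of $\mu$ is at most $(2\pi)^{-d/2}$, so
\begin{equation}\label{eq:ball}
\mu(\text{any ball of radius }\rho)\le(e\rho^2/d)^{d/2}.
\end{equation}
If $\bG$ is a square matrix with zero diagonal and $S$ is a uniformly random subset of its indices, then each off-diagonal entry lies in the block $\bG_{S,S^c}$ with probability $1/4$. Hence
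\begin{equation}\label{eq:dec}
\|\bG\|\le4\,\E_S\|\bG_{S,S^c}\| .
\end{equation}
We also use Maurey's sampling. Given $\bc\ne\mathbf 0$, choose the index $j$ with probability $|c_j|/\|\bc\|_1$, and form the vector whose only nonzero entry is $\|\bc\|_1c_j/|c_j|$ in position $j$. The average $\mathbf Z$ of $r$ independent copies is $r$-sparse and has mean $\bc$. For a Hermitian matrix $\mathbf B$ with constant diagonal $\beta$,
\begin{equation}\label{eq:maurey}
\E\,\mathbf Z^*\mathbf B\mathbf Z=\left(1-\tfrac1r\right)\bc^*\mathbf B\bc+\tfrac\beta r\|\bc\|_1^2 .
\end{equation}

\textbf{The Mehler expansion.} With $b$ and $\theta$ as in \eqref{eq:theta}, we have $b=\frac{1+\theta}{1-\theta}$ and $t=\frac{\theta}{(1-\theta)^2}$. A change of variables shows that the functions
\[
e_\alpha(\g)=b^{d/4}\exp\left(-\tfrac{b-1}{4}\|\g\|^2\right)\He_\alpha(\sqrt b\,\g)
\]
form an orthonormal basis of $L^2(\mu)$. Set $\Delta(z)=\frac z{1+z}-\frac\theta{1+\theta}$. For complex $|z|<1$, Mehler's formula reads
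\begin{equation}\label{eq:mehler}
\begin{aligned}
M_z(\g,\g')&:=\sum_\alpha z^{|\alpha|}e_\alpha(\g)e_\alpha(\g')\\
&=\left(\frac b{1-z^2}\right)^{d/2}\exp\left(\frac b4\|\g+\g'\|^2\Delta(z)+\frac b4\|\g-\g'\|^2\Delta(-z)\right).
\end{aligned}
\end{equation}
Since $\Delta(\pm i\sqrt\theta)=\pm i\sqrt\theta/(1+\theta)$, the choice $z=i\sqrt\theta$ gives
\begin{equation}\label{eq:expand}
\phi_\g=\sum_\alpha i^{|\alpha|}\sqrt{\nu_{|\alpha|}}\;e_\alpha(\g)\,e_\alpha,\qquad\nu_k:=(1-\theta)^d\theta^k .
\end{equation}
Define $Ta=\int a(\g)\phi_\g\,\mathrm d\mu(\g)$ for $a\in L^2(\mu)$. Then $Te_\alpha=i^{|\alpha|}\sqrt{\nu_{|\alpha|}}\,e_\alpha$. Let $P_k$ be the orthogonal projection onto the span of the $e_\alpha$ with $|\alpha|=k$, and define $P_{<k}$ and $P_{\ge k}$ in the same way for every integer $k$. By \eqref{eq:expand},
\begin{equation}\label{eq:gen}
\sum_{k\ge0}z^k\langle P_k\phi_\g,\phi_{\g'}\rangle=(1-\theta)^dM_{\theta z}(\g,\g'),\qquad|z|<1/\theta .
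\end{equation}

\begin{definition}[\textbf{Degree of a Feature}]
For a fixed $\g$, the degree $K_\g$ is the auxiliary random integer with $\PP(K_\g=k)=\|P_k\phi_\g\|^2$.
\end{definition}

Probabilities and moments of $K_\g$ are always taken with $\g$ fixed. Setting $\g'=\g$ in \eqref{eq:gen} gives
\begin{equation}\label{eq:pgf}
\E z^{K_\g}=\left(\frac{1-\theta^2}{1-\theta^2z^2}\right)^{d/2}\exp\left(b\|\g\|^2\Delta(\theta z)\right),
\end{equation}
and differentiating gives
\begin{equation}\label{eq:mom}
\E K_\g=\frac{\theta^2d+\theta\|\g\|^2}{1-\theta^2},\qquad
\Var K_\g=\frac{2\theta^2d}{(1-\theta^2)^2}+\frac{\theta\|\g\|^2}{(1+\theta)^2}.
\end{equation}
In particular, $\Var K_\g\le3\,\E K_\g$ when $\theta\le\frac12$. If $\|\g\|^2\le d$, then
\begin{equation}\label{eq:Kbar}
\E K_\g\le\bar K:=\frac{d\,\theta}{1-\theta}=\frac{d(b-1)}2,\qquad\text{where}\quad\bar K\le td\quad\text{and}\quad b\bar K\le2td .
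\end{equation}

\section{Important Lemmata}

The first lemma is the usual Monte Carlo bound \cite{RR08}, followed by sparsification.

\begin{lemma}[\textbf{Approximation by Independent Features}]\label{lem:mc}
Let $a\in L^2(\mu)$, let $\g_1,\dots,\g_{N'}\sim\mu$ be independent, and set $c_j=a(\g_j)/N'$. Then $\E\|f_\bc-Ta\|^2\le\E\|\bc\|^2=\|a\|_2^2/N'$. Moreover, for every integer $r\ge1$,
\[
\E\inf_{\mathbf z\ r\text{-sparse}}\|f_{\mathbf z}-Ta\|^2\le\frac{\|a\|_1^2}{r}+\frac{2\|a\|_2^2}{N'} .
\]
\end{lemma}

\begin{proof}
The function $f_\bc$ is an average of $N'$ independent terms with mean $Ta$ and second moment $\|a\|_2^2$, which gives the first claim. By \eqref{eq:maurey} with $\mathbf B=\G$, Maurey's sampling adds at most $\|\bc\|_1^2/r$ to the mean squared error. Finally, $\E\|\bc\|_1^2\le\|a\|_1^2+\|a\|_2^2/N'$.
\end{proof}

The next lemma represents a single feature by a density with controlled norms.

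\begin{lemma}[\textbf{Extrapolation}]\label{lem:extra}
Let $\|\g\|^2\le d$ and $0<\zeta<1$, and let $D\ge(1-\zeta^2)\bar K$ be a positive integer. Set
\[
L=\left(\frac{4e^2}{\zeta}\right)^{2D},\qquad Q=\left(\frac b{1-\zeta^4}\right)^{d/2}e^{\zeta^2d}.
\]
There is a function $a$ with $\|a\|_1^2\le L$, $\|a\|_2^2\le LQ$ and
\[
\|\phi_\g-Ta\|^2\le\min\left\{\PP(K_\g>D),\ (1-\zeta^2)\bar K/D\right\}.
\]
\end{lemma}

\begin{proof}
Let $\zeta^2=z_0<\dots<z_D=\zeta$ be equally spaced, and define
\[
w_j=\prod_{j'\ne j}\frac{1-z_{j'}}{z_j-z_{j'}},\qquad a=\sum_{j=0}^Dw_jM_{z_j}(\g,\cdot),\qquad F(k)=\sum_{j=0}^Dw_jz_j^k .
\]
By \eqref{eq:expand}, we have $Ta=\sum_kF(k)P_k\phi_\g$.

Let $X=X_0+\dots+X_D$, where the $X_j$ are independent positive integers with $\PP(X_j>k)=z_j^k$. Then
\[
\sum_{k\ge0}\PP(X>k)\,y^k=\frac1{1-y}\left(1-\prod_{j=0}^D\frac{(1-z_j)y}{1-z_jy}\right)=\sum_{j=0}^D\frac{w_j}{1-z_jy}.
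\]
The last step is a partial fraction expansion, since the middle expression vanishes at infinity and has no pole at $y=1$. Hence $1-F(k)=\PP(X\le k)$. Now $X$ is the time of success number $D+1$ in a sequence of trials whose success probabilities are at most $1-\zeta^2$. Therefore $1-F(k)$ lies in $[0,1]$, vanishes for $k\le D$, and is at most $(1-\zeta^2)k/D$ by Markov's inequality. The error bound follows from
\[
\|\phi_\g-Ta\|^2=\E(1-F(K_\g))^2\le\E(1-F(K_\g)).
\]

The nodes have spacing $\zeta(1-\zeta)/D$ and satisfy $1-z_j\le2(1-\zeta)$, so
\[
\sum_j|w_j|\le\left(\frac{2D}\zeta\right)^D\sum_j\frac1{j!\,(D-j)!}\le\left(\frac{4e}\zeta\right)^D .
\]
It remains to bound the norms of $M_z(\g,\cdot)$ for $z\in[\zeta^2,\zeta]$. For $y\in[0,1]$ we have $b\Delta(y)=\frac{y-\theta}{(1+y)(1-\theta)}\le y$. Thus $\|M_z(\g,\cdot)\|_2^2=M_{z^2}(\g,\g)\le Q$. For the $L^1$ norm, note that $M_z>0$, and expand the constant function $1=\phi_{\mathbf 0}$ by \eqref{eq:expand}:
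\[
\|M_z(\g,\cdot)\|_1=(1-\theta)^{d/2}M_{iz\sqrt\theta}(\g,\mathbf 0)=\left(\frac{1+\theta}{1+\theta z^2}\right)^{d/2}\exp\left(\frac b2\|\g\|^2\Delta(\theta z^2)\right).
\]
Since $\Delta(\theta z^2)\le0$, this is at most $\exp(d\theta(1-\zeta^4)/2)\le\exp((1-\zeta^2)\bar K)\le e^D$. The triangle inequality gives both norm bounds.
\end{proof}

For the lower bounds, we need two properties of the high degree part of a feature.

\begin{lemma}[\textbf{High Degree Components}]\label{lem:tail}
Let $k\ge0$ and $\psi_\g=P_{\ge k}\phi_\g$.
\begin{enumerate}
\item If $\g\sim\mu$, $p\ge2$ and $p\theta\le1$, then $(\E|\langle\psi_\g,f\rangle|^p)^{1/p}\le(p\theta)^{k/2}\|f\|$ for all $f\in L^2(\mu)$.
\item For all $\g$ and $\g'$, we have $|\langle\psi_\g,\psi_{\g'}\rangle|\le(k+1)\exp\left(-\frac\theta8\min_\pm\|\g\pm\g'\|^2\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, there are coefficients with $\sum_\alpha|a_\alpha|^2\le\|f\|^2$ such that
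\[
\langle\psi_\g,f\rangle=(1-\theta^2)^{d/4}e^{-(b-1)\|\g\|^2/4}F(\sqrt b\,\g),\qquad F=\sum_{|\alpha|\ge k}\theta^{|\alpha|/2}a_\alpha\He_\alpha .
\]
As $p\ge2$, the $p$-th absolute moment is at most $\E[e^{-(b-1)\|\g\|^2/2}|F(\sqrt b\,\g)|^p]=b^{-d/2}\|F\|_p^p$. Lemma~\ref{lem:nelson} gives $\|F\|_p^2\le(p\theta)^k\|f\|^2$, which proves part 1.

For $|w|=\theta$, we have
\[
b\operatorname{Re}\Delta(w)=\frac12\left(1-\frac{(1+\theta)^2}{|1+w|^2}\right).
\]
This is never positive, and it is at most $-\theta/(1+\theta^2)\le-\theta/2$ when $\operatorname{Re}w\le0$. Also $(1-\theta)^2b=1-\theta^2\le|1-w^2|$. By \eqref{eq:mehler}, the series \eqref{eq:gen} is therefore bounded on $|z|=1$ by $\exp(-\frac\theta8\min_\pm\|\g\pm\g'\|^2)$. By Cauchy's estimate, so is each of its coefficients. Subtracting the first $k$ coefficients from the value at $z=1$ proves part 2.
\end{proof}

\begin{lemma}[\textbf{Off-Diagonal Gram Matrices}]\label{lem:gram}
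Let $\psi_1,\dots,\psi_N$ be i.i.d.\ random functions with $\|\psi_j\|\le1$, and let $\bG$ be their Gram matrix with its diagonal set to zero. Let $N\to\infty$, where the law of $\psi_1$ and the positive numbers $s\le N$, $u$ and $\beta$ may vary with $N$.
\begin{enumerate}
\item Suppose that $\PP(|\langle\psi_1,f\rangle|>u\|f\|)\le N^{-20}$ for all $f$, and that $u\sqrt s\log(2s)\to0$. Then $\max_{|S|\le s}\|\bG_{S,S}\|\to0$.
\item Suppose that $\E|\langle\psi_1,f\rangle|^2\le\beta\|f\|^2/N$ for all $f$, that $\PP(|\langle\psi_1,\psi_2\rangle|^2>\beta)\le\beta/N^2$, and that $\beta\log^2N\to0$. Then $\|\bG\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi_S\bc=\sum_{j\in S}c_j\psi_j$.

\textit{Part 1.} For $0\le r\le s$, let $B_r$ be the maximum of $\|\bG_{S',S}\|$ over disjoint sets with $|S|\le r$ and $|S'|\le s$. By \eqref{eq:dec}, every set with $|S|\le s$ satisfies $\|\bG_{S,S}\|\le4B_s$, and hence $\|\Psi_S\|\le W:=\sqrt{1+4B_s}$.

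For each $S$ of size $1\le r\le s$, fix a $1/N$-net of the unit sphere of $\C^S$ with at most $(3N)^{2r}\le N^{3r}$ points. For $\bc$ in this net, call $j\notin S$ exceptional if $|\langle\psi_j,\Psi_S\bc\rangle|>u\|\Psi_S\bc\|$. Conditionally on $(\psi_j)_{j\in S}$, the probability of more than $r/2$ exceptional indices is at most $N^{-19r/2}$. Since $\sum_{r\ge1}N^{4r}N^{-19r/2}\to0$, we may assume that this occurs for no $S$ and $\bc$.

For $S'$ disjoint from $S$, split the coordinates of $\bG_{S',S}\bc$ into ordinary and exceptional ones. The ordinary part has norm at most $u\sqrt sW$. The exceptional part has norm at most $B_{\lfloor r/2\rfloor}$, because $\bG$ is Hermitian. Passing from the net to the sphere gives
\[
(1-1/N)\,B_r\le u\sqrt s\,W+B_{\lfloor r/2\rfloor}.
\]
Starting from $r=s$, we reach $B_0=0$ in at most $\log_2(2s)\le N$ steps. Therefore $B_s\le4u\sqrt s\log_2(2s)\sqrt{1+4B_s}$, and so $B_s\to0$.

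\textit{Part 2.} Given $\psi_j$, the variables $\min\{|\Gamma_{jj'}|^2/\beta,1\}$ with $j'\ne j$ are independent, lie in $[0,1]$, and have means that sum to at most one. The exponential of their sum thus has mean at most $e^{e-1}$. By Jensen's inequality, the maximum of these sums over $j$ has mean at most $2+\log N$. The entries with $|\Gamma_{jj'}|^2>\beta$ have total expected square at most $\beta$. Hence
\[
\E\max_j\sum_{j'}|\Gamma_{jj'}|^2\le\beta(3+\log N).
\]
Fix $S$ and condition on $(\psi_j)_{j\in S}$. The matrices $(\Psi_S^*\psi_j)(\Psi_S^*\psi_j)^*$ with $j\notin S$ are independent. The sum of their means has norm at most $\beta\|\Psi_S\|^2\le\beta(1+\|\bG\|)$. Lemma~\ref{lem:tropp} now gives
\[
\E\|\bG_{S,S^c}\|^2\le2\beta(1+\E\|\bG\|)+C\beta\log^2N .
\]
By \eqref{eq:dec}, $(\E\|\bG\|)^2$ is at most $16$ times the right-hand side, so $\E\|\bG\|\to0$.
\end{proof}

\section{Proofs for the Uncertainty Principles}\label{app:proofs}

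\begin{proof}[Proof of Proposition \ref{prop:rec}]
The matrix $\G-\frac12\I$ is nonnegative on $37s$-sparse vectors. Applying \eqref{eq:maurey} to it with $r=37s$ gives
\[
\|\h\|^2\le2\|f_\h\|^2+\frac{\|\h\|_1^2}{36s}\qquad\text{for all }\h .
\]
Apply Lemma~\ref{lem:bdjr} to $\mathcal T=\{\h:\|f_\h\|=1,\ \|\h\|_1\le9\sqrt s\}$. By homogeneity, with probability at least $1-\delta$ every $\h$ satisfies
\begin{equation}\label{eq:nsp}
\|f_\h\|\le\frac{\|\h\|_1}{9\sqrt s}+\frac{\sqrt2\,\|\A\h\|}{\sqrt m},\qquad\text{and hence}\qquad\|\h\|\le\frac{\|\h\|_1}{3\sqrt s}+\frac{2\|\A\h\|}{\sqrt m}.
\end{equation}
Take $\h=\bc^\sharp-\bc$. Then $\|\A\h\|\le2\eta\sqrt m$, and $\|\bc^\sharp\|_1\le\|\bc\|_1$ implies $\|\h\|_1\le2\sqrt s\|\h\|+2\kappa_{s,1}(\bc)$. The second inequality in \eqref{eq:nsp} gives the bound on $\|\h\|$. It follows that $\|\h\|_1\le6\kappa_{s,1}(\bc)+24\sqrt s\,\eta$, and the first inequality gives the bound on $\|f_\h\|$.

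For part 2, let $\bc$ attain $\lambda_s$. Then $\E\|\A\bc\|^2\le\eta^4m$, and we apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Fix $\epsilon\in(0,1)$, put $y=N^{2/d}$, and define
\[
\rho_r^2=\frac{\epsilon^2d}{4e^3}\,r^{2/d}\,y^{-1-1/r},\qquad1\le r<s .
\]
By \eqref{eq:ball}, the probability that some $\g_j$ has $r$ other points within distance $\rho_r$ is at most
\[
N\left(\frac{eN}r\right)^r\left(\frac{e\rho_r^2}d\right)^{dr/2}=e^r\left(\frac\epsilon{2e}\right)^{dr}\le\left(\frac\epsilon2\right)^r .
\]
So with probability at least $1-\epsilon$, for every $r<s$ the $r$-th nearest neighbor of every point is farther away than $\rho_r$. Gershgorin's theorem then gives $\lambda_s\ge1-\sum_{r<s}\exp(-t\rho_r^2/2)$.

We claim that $y^{1/r}r^{-2/d}\log(r+1)\le e(y+\ell)$ for $1\le r<s$. If $y^{1/r}\le e$, this holds because $r^{-2/d}\log(r+1)$ is at most $\log s$ and also at most $\log2+d/(2e)\le d$. If $y^{1/r}>e$, it holds because $\log(r+1)\le e^{r-1}\le y^{1-1/r}$. The claim gives
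\[
\frac{t\rho_r^2}2\ge\frac{\epsilon^2}{8e^4}\cdot\frac{td}{y(y+\ell)}\cdot\log(r+1).
\]
The middle factor tends to infinity, so $\sum_{r<s}\exp(-t\rho_r^2/2)\to0$. Since $\epsilon$ is arbitrary, $\lambda_s\to1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
For fixed $\g_j$, increasing $t$ multiplies $\G$ entrywise by a positive semidefinite matrix with unit diagonal. By the Schur product theorem, applied to the $s\times s$ principal submatrices of $\G-\lambda_s\I$, this does not decrease $\lambda_s$. Replacing $t$ by $\min\{t,R\}$ preserves the hypotheses, so we may assume that $td\le\log N$. Then $\theta\sim t\to0$.

Fix $\epsilon\in(0,1)$ such that eventually $td\ge(1+3\epsilon)\log s/\Lambda$. Set
\[
k=\left\lceil\frac{td}{1+\epsilon}\right\rceil,\qquad p=\frac{20\log N}k,\qquad u=(e^2p\theta)^{k/2},\qquad\psi_j=P_{\ge k}\phi_{\g_j}.
\]
Eventually $p\ge2$ and $p\theta\le pt\le40R\le1$. Part 1 of Lemma~\ref{lem:tail} and Markov's inequality give $\PP(|\langle\psi_1,f\rangle|>u\|f\|)\le e^{-kp}=N^{-20}$. Moreover, eventually
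\[
u^2\le(40e^2R)^k=\exp\left(-(1-o(1))k\Lambda\right)\le s^{-1-\epsilon/2}.
\]
Thus part 1 of Lemma~\ref{lem:gram} applies. Since $\|f_\bc\|\ge\|P_{\ge k}f_\bc\|$, we obtain
\[
\lambda_s\ge\min_j\|\psi_j\|^2-o(1)=\min_j\PP(K_{\g_j}\ge k)-o(1).
\]
As $\log N=o(d)$, we have $\min_j\|\g_j\|^2/d\to1$. By \eqref{eq:mom}, with probability tending to one every $j$ satisfies $\E K_{\g_j}\ge\theta\|\g_j\|^2\ge(1+\epsilon/2)k$. Since $\Var K_{\g_j}\le3\,\E K_{\g_j}$ and $k\to\infty$, Chebyshev's inequality shows that the minimum tends to one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Let $L=32/\epsilon$. If $N<L^q$, then $(nN)^{1/q}\le L^2$. Any given pair is within distance $\sqrt{2q/\epsilon}$ with probability at least $1-\epsilon$, which settles this case.

Otherwise $\rho:=L\sqrt q\,(nN)^{-1/q}\le\sqrt q$. Let $\omega_\rho$ be $(2\pi)^{-q/2}$ times the volume of a ball of radius $\rho$. An inscribed cube shows that $\omega_\rho\ge(L/2)^q/(nN)$. Given one vector, another lies within distance $\rho$ of it with probability at most $\omega_\rho$. Unconditionally, a pair is within distance $\rho$ with probability at least $2^{-q/2}e^{-q/4}\omega_\rho\ge2^{-q}\omega_\rho$. Let $X$ count the close pairs within groups. Each pair shares a vector with at most $2n$ others, so
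\[
\E X\ge\tfrac14\,nN\,2^{-q}\omega_\rho,\qquad\Var X\le(1+2n\omega_\rho)\,\E X .
\]
By Chebyshev's inequality, $\PP(X=0)\le4(4/L)^q+8\cdot2^q/N\le32/L=\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Note that $N\ge s\ge e^\ell\to\infty$. The median of a chi-square variable is below its mean. Hence, except with probability $2^{-\lfloor N/2\rfloor}$, one of the first $\lfloor N/2\rfloor$ points satisfies $\|\g\|^2\le d$. Take the first such $\g$, and let $a$ be given by Lemma~\ref{lem:extra}. If $\mathbf z$ is $(s-1)$-sparse and supported on the last $\lceil N/2\rceil$ indices, then $\phi_\g-f_{\mathbf z}$ has an $s$-sparse coefficient vector of norm at least one. Thus $\lambda_s\le\|\phi_\g-f_{\mathbf z}\|^2$, and Lemma~\ref{lem:mc} gives
\begin{equation}\label{eq:crit}
\E\lambda_s\le2\sup_{\|\g\|^2\le d}\|\phi_\g-Ta\|^2+\frac{4L}s+\frac{8LQ}N+o(1).
\end{equation}
It remains to choose $\zeta$ and $D$ so that the right-hand side tends to zero. All inequalities below hold far enough along the sequence.

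\textit{Case (a).} When $R\le4$, take $\zeta^2=R/(16\Lambda)\le\frac14$. Since $\ell\le Rd$, we have $t=o(R)$. Using $\frac12\log b\le t$, we find
\begin{equation}\label{eq:Q}
d^{-1}\log Q\le t+2\zeta^2 .
\end{equation}
Hence $Q\le\sqrt N\le Ne^{-\ell/2}$. Also $(1-\zeta^2)\bar K\le td=o(\ell/\Lambda)$.

When $R>4$, the bound $\ell\le d$ gives $t=o(e^{2R})$, so $b\le e^R$. Define $\zeta$ by $1-\zeta^2=b\,e^{3-2R}\le1/e$. Then
\[
d^{-1}\log Q\le\frac12\log\frac b{1-\zeta^2}+1=R-\frac12,
\]
so again $Q\le Ne^{-\ell/2}$. By \eqref{eq:Kbar}, $(1-\zeta^2)\bar K\le2e^{3-2R}\,td=o(\ell/\Lambda)$.

For both choices we have $\log(4e^2/\zeta)\le6\Lambda$. Take $D=\lfloor\ell/(48\Lambda)\rfloor$. Then $(1-\zeta^2)\bar K/D\to0$ and $L\le e^{\ell/4}$, so every term in \eqref{eq:crit} tends to zero.

\textit{Case (b).} Here $\ell=\log s$ and $\Lambda\to\infty$. Fix $\epsilon>0$ with $td\le(1-2\epsilon)\ell/\Lambda$. Take $\zeta^2=R/(16\Lambda)$ and $D=\lfloor(1-\epsilon)\ell/\Lambda\rfloor\ge\bar K$. Since $2\log(4e^2/\zeta)\sim\Lambda$, we have $L=s^{1-\epsilon+o(1)}$. Since $t\le R/\Lambda$, inequality \eqref{eq:Q} gives $Q=N^{o(1)}$. For $\|\g\|^2\le d$, the degree $K_\g$ has mean at most $td$ and variance at most $3td$. Thus $\PP(K_\g>D)\to0$ uniformly in $\g$ by Chebyshev's inequality, and again every term in \eqref{eq:crit} tends to zero.
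\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phases}]
Let $k_+$ be the least integer with $N\nu_{k_+}\le d^{-3}$, and let $k_-$ be the least integer with $N\nu_{k_-}<d$. Negative values are allowed, so that
\[
k_\pm=\frac{\log N-dR_0}{\log(1/\theta)}+O(\log d).
\]
We first establish three facts.

\textit{High degrees are nearly orthogonal.} Apply part 2 of Lemma~\ref{lem:gram} to $\psi_j=P_{\ge k_+}\phi_{\g_j}$ with $\beta=d^{-3}$. Its first hypothesis follows from \eqref{eq:expand}, and its third holds because $\log N=O(d)$. For the second, \eqref{eq:ball} gives $\PP(\min_\pm\|\g_1\pm\g_2\|^2\le\delta d)\le2(e\delta)^{d/2}\le N^{-3}$ for a small constant $\delta>0$ and large $d$. Outside this event, $|\langle\psi_1,\psi_2\rangle|=O(d\,e^{-\theta\delta d/8})$ by part 2 of Lemma~\ref{lem:tail}. Hence $\|\bG\|\to0$, and
\begin{equation}\label{eq:lower}
\G\succeq\operatorname{diag}\left(\PP(K_{\g_j}\ge k_+)\right)_{j\le N}-\|\bG\|\,\I .
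\end{equation}

\textit{Low degrees are approximated.} If $f$ is in the range of $P_{<k_-}$ and $\|f\|\le1$, then $f=Ta$ with $\|a\|_2^2\le N/d$. By Lemma~\ref{lem:mc}, any $N'\ge N/2$ of the features, drawn independently of $f$, admit coefficients with
\begin{equation}\label{eq:low}
\E\|f_\bc-f\|^2\le\E\|\bc\|^2\le2/d .
\end{equation}

\textit{The degree is asymptotically normal.} Fix a constant $C_0>1$ such that $\max_j\|\g_j\|^2\le C_0d$ with probability tending to one. Let $\|\g\|^2=vd$ with $v\in[0,C_0]$. By \eqref{eq:pgf}, the cumulant generating function of $K_\g$ is $d(F_1+vF_2)$, where $F_1$ and $F_2$ are analytic near zero and depend only on $\theta$. The variance is of order $d$, uniformly in $v$. A Taylor expansion therefore shows that the standardized $K_\g$ is asymptotically normal, uniformly in $v$. Together with \eqref{eq:mom}, this gives
\begin{equation}\label{eq:clt}
\PP(K_\g\ge k_\pm)=\Phi(Z(v))+o(1),\qquad Z(v):=\frac{dH(v)-\log N}{\sqrt{d\,V(v)}},
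\end{equation}
uniformly for $v\in[0,C_0]$.

\textit{Part 1.} If $R<R_0$, then eventually $k_+\le0$, so $\|\G-\I\|=\|\bG\|\to0$. Also $\|\Pi f\|^2\le\lambda_N^{-1}\sum_j|\langle f,\phi_{\g_j}\rangle|^2$, and this sum has mean at most $N\nu_0\to0$. If $R>R_0$, the functions in the statement eventually lie in the range of $P_{<k_-}$, so $\|f-\Pi f\|\to0$ by \eqref{eq:low}. Taking $f=e_{\mathbf 0}$ in \eqref{eq:low} gives $\|\G\|\ge\|f_\bc\|^2/\|\bc\|^2\to\infty$.

\textit{Part 2.} Let $v_d\in(0,1)$ solve $I(v_d)=d^{-1}\log N$. Chernoff's bound, and Stirling's formula applied to the chi-square density, give
\[
\PP(\|\g\|^2\le vd)=\exp\left(-dI(v)+O(\log d)\right)
\]
uniformly on compact subsets of $(0,1)$. On such sets $I'$ is bounded away from zero. So with probability tending to one, the minimum of $\|\g_j\|^2/d$ equals $v_d+O(d^{-1}\log d)$, both over all indices and over the first $\lfloor N/2\rfloor$. This error changes $Z$ by $o(1)$, since $Z'=O(\sqrt d)$.

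If $\log N\ge dR_0$, then $Z$ is increasing, because $V/V'\ge\theta+v=(H-R_0)/H'$. If $\log N<dR_0$, then $Z$ is bounded below by a positive multiple of $\sqrt d$ on $[0,C_0]$. In either case, \eqref{eq:lower} and \eqref{eq:clt} give $\lambda_N\ge\Phi(Z(v_d))-o(1)$.

For the reverse inequality, let $\g$ be the shortest of the first $\lfloor N/2\rfloor$ points. Apply \eqref{eq:low} to $f=P_{<k_-}\phi_\g$ and the last $\lceil N/2\rceil$ features. Then
\[
\lambda_N\le\|\phi_\g-f_\bc\|^2=\PP(K_\g\ge k_-)+o(1).
\]
By \eqref{eq:clt}, the two bounds match:
\[
\lambda_N=\Phi\left(\sqrt d\ \frac{H(v_d)-I(v_d)}{\sqrt{V(v_d)}}\right)+o(1).
\]
If $R<R_1$, then $\lim v_d>v_*$ and the argument of $\Phi$ tends to $+\infty$. If $R>R_1$, it tends to $-\infty$. In the critical window we have $\sqrt d\,(v_d-v_*)\to\xi/I'(v_*)$, which gives the stated limit because $I'(v_*)<0$.

\textit{Part 3.} If $R<R_2$, choose $v<1$ with $H(v)>R$. The fraction of points with $\|\g_j\|^2<vd$ has mean tending to zero. Restricting \eqref{eq:lower} to the other points and using \eqref{eq:clt} proves the first claim.

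If $R>R_2$, then $\|\g\|^2/d\to1$ and \eqref{eq:clt} give $\E\|P_{\ge k_-}\phi_\g\|^2\to0$ for $\g\sim\mu$. The rank of $P_{<k_-}$ is at most $N/d$, since $\sum_\alpha\nu_{|\alpha|}=1$. Thus $\G$ is a matrix of rank at most $N/d$ plus a positive semidefinite matrix of trace $o(N)$. Its $\lceil\epsilon N\rceil$-th largest eigenvalue therefore tends to zero. By Cauchy interlacing, this eigenvalue bounds the smallest eigenvalue of every principal submatrix of size at least $\epsilon N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
If $j\ne j'$ and the supports of $\w_j$ and $\w_{j'}$ share $r$ coordinates, then
\[
\E G_{jj'}^2=(1+4t)^{-r/2}(1+2t)^{-(q-r)}\le t^{-(2q-r)/2}.
\]
There are at most $n^2d^{2q-r}$ such ordered pairs. For $\sqrt t\ge d$, the Frobenius norm therefore satisfies
\[
\E\|\G-\I\|_F^2\le n^2\sum_{r=0}^q\left(\frac d{\sqrt t}\right)^{2q-r}\le(q+1)\left(\frac{d\,n^{2/q}}{\gamma\sigma}\right)^q .
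\]
Markov's inequality gives the first claim. For the second, group the weights by their supports and apply Lemma~\ref{lem:pair}. Since $(nN)^{1/q}\ge n^{2/q}d/q$, inequality \eqref{eq:pair} gives
\[
\lambda_s\le\frac{C_\epsilon^2q^3}2\left(\frac{\gamma\sigma}{d\,n^{2/q}}\right)^2
\]
with probability at least $1-\epsilon$.
\end{proof}

\end{document}
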